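\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\claim}[1]{\par\medskip\noindent\underline{Claim #1}:}
\newcommand{\claimproof}[1]{\par\smallskip\noindent\emph{Proof of Claim #1}:}
\newcommand{\claimend}{\hfill$\dashv$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\Ltwo}{\mathcal{L}^2_\mu}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Lists}{\mathsf{List}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\conv}[1]{\breve{#1}}
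\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\sat}{\Vdash}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calD}{\mathcal{D}}

\title{Lyndon and uniform interpolants of optimal size\\
for the two-way modal $\mu$-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kloibhofer and Venema proved Craig interpolation for the two-way modal
$\mu$-calculus. We strengthen their theorem and determine how large interpolants
have to be. Consequence is local and over all Kripke models, and the size of a
formula is the size of its closure.

A valid implication of size $n$ has an interpolant of size $2^{O(n\log n)}$ in
which every literal, diamond and box is common to both sides, where a modality
and its converse count as different. If both sides are alternation-free, then the
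interpolant can be chosen alternation-free. A formula of size $n$ and alternation
depth at most $d$, with $1\le d\le n$, has uniform interpolants of size
$2^{O(dn\log n)}$, with the same control over symbols.

We show that both bounds are optimal up to the constant in the exponent. For
$d\geq 3$ the second lower bound already holds for the one-way $\mu$-calculus.
\end{abstract}

\section{Introduction}

\paragraph{The two-way $\mu$-calculus.}
The modal $\mu$-calculus~\cite{Kozen} expresses recursive properties of
transition systems by means of least and greatest fixpoints. Its two-way version
$\Ltwo$ has, next to each action $a$, an action $\conv a$ that follows
$a$-transitions backwards. Satisfiability remains decidable in exponential
time~\cite{Vardi}, but the finite model property is lost, and the evaluation of a
formula on a tree may cross the same edge many times.

\paragraph{Interpolation.}
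A \emph{Craig interpolant} for a consequence $\phi\vDash\psi$ is a formula
$\theta$ with $\phi\vDash\theta\vDash\psi$ that uses only propositions and actions
common to $\phi$ and $\psi$. Kloibhofer \& Venema~\cite{KV} proved, by means of a
cyclic proof system, that such interpolants exist in $\Ltwo$, where $a$ and
$\conv a$ are counted as a single item of vocabulary. They state no bound on the
size of interpolants. Among their closing questions are interpolation for the
alternation-free fragment and uniform interpolation.

\textbf{Our goal} is to prove these stronger properties, for a finer notion of
vocabulary, and to find their cost. Formulas are in negation normal form. A
\emph{symbol} is a literal $p$ or $\ol p$, or a modality $\dia a$ or $[a]$, and
$\Sym(\phi)$ is the set of symbols occurring in $\phi$. Thus $\dia a$, $[a]$,
$\dia{\conv a}$ and $[\conv a]$ are four different symbols.

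A \emph{Lyndon interpolant} for $\phi\vDash\psi$ is a formula $\theta$ with
$\phi\vDash\theta\vDash\psi$ and $\Sym(\theta)\subseteq\Sym(\phi)\cap\Sym(\psi)$.
Given a set $\Sigma$ of symbols, a \emph{uniform $\Sigma$-interpolant} of $\phi$
is a consequence $\theta$ of $\phi$ with
$\Sym(\theta)\subseteq\Sigma\cap\Sym(\phi)$, such that $\theta\vDash\psi$ whenever
$\phi\vDash\psi$ and $\Sym(\phi)\cap\Sym(\psi)\subseteq\Sigma$. For example, if
$\Sigma$ omits just the backward modalities, then $\theta$ is the strongest
one-way consequence of $\phi$.

As in~\cite{KV}, $\vDash$ is local consequence over all Kripke models. The
\emph{size} $|\phi|$ is the number of formulas in the closure of $\phi$. We prove
the following.

\begin{theorem}\label{thm:main}
Let $\phi$ and $\psi$ be formulas of $\Ltwo$.
\begin{enumerate}
\item If $\phi\vDash\psi$ and $|\phi|+|\psi|\le n$, then there is a Lyndon
interpolant of size $2^{O(n\log n)}$. If $\phi$ and $\psi$ are alternation-free,
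it can be chosen alternation-free.
\item If $\phi$ has size at most $n$ and alternation depth at most $d$, where
$1\le d\le n$, then for every $\Sigma$ it has a uniform $\Sigma$-interpolant of
size $2^{O(dn\log n)}$.
\item Both bounds are optimal up to the constant in the exponent. Size
$2^{\Omega(n\log n)}$ is needed for Craig interpolants of alternation-free
formulas. Size $2^{\Omega(dn\log n)}$ is needed for uniform interpolants that
forget a single proposition; for $d\ge3$ this is witnessed by one-way formulas.
\end{enumerate}
\end{theorem}

Without a bound on alternation, the worst-case size is therefore
$2^{\Theta(n\log n)}$ for Craig and Lyndon interpolants, and
$2^{\Theta(n^2\log n)}$ for uniform interpolants. The lower bounds need no
complexity-theoretic assumption.

\paragraph{Our automata.}
The truth of a fixpoint formula is certified by ordinal ranks~\cite{SE}. Vardi's
construction, and the trace atoms of~\cite{KV}, record the detours that an
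evaluation can make from a node back to itself. We record only how the ranks at
the two ends of an edge compare. There are $2^{O(n\log n)}$ such \emph{patterns},
whatever the alternation depth. The main combinatorial step is
Lemma~\ref{lem:threads}: an infinite descent along a branch, at any level of the
ranks, is detected by following just $n$ deterministic threads. This gives a
one-way nondeterministic automaton with $2^{O(n\log n)}$ states, whose acceptance
condition is a conjunction of $n$ parity conditions.

\paragraph{From automata to interpolants.}
To obtain a formula we need a single parity condition. For a uniform interpolant
this costs a factor $2^{O(dn\log n)}$, and our second lower bound shows that the
cost cannot be avoided. For a Lyndon interpolant we play the automata for $\phi$
and for the negation of $\psi$ against each other. The player who proves them
incompatible has a positional strategy, and the graph of this strategy can be
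given a suitable parity condition without adding states.

\paragraph{Related work.}
Uniform interpolation for the one-way $\mu$-calculus is due to D'Agostino \&
Hollenberg~\cite{DH}, and we follow their method of erasing symbols from a
disjunctive automaton~\cite{JW}. Kupke, Marti \& Venema~\cite{KMVdisj} construct
one-way disjunctive formulas of singly exponential size. Benedikt and
collaborators~\cite{BCV,BBV} prove uniform interpolation for the bounded-width
fragments of unary negation fixpoint logic, a logic that extends $\Ltwo$. The
bare existence of uniform interpolants in $\Ltwo$ may well be obtainable by their
methods or, as suggested in~\cite{KV}, from work of French~\cite{French}. Our main
contributions are the tight bounds and the control over individual symbols. For
fixpoint-free logics with converse, Lyon~\cite{Lyon} proves a form of Lyndon
interpolation that also respects the indices of modalities. Ten Cate, Kuijer \&
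Wolter~\cite{CKW} prove exponential lower bounds on interpolants in basic modal
logic and many of its extensions.

Several of our tools have precedents. Ordinal annotations for $\Ltwo$ are used by
Afshari et al.~\cite{AELMV}. Order information yields $2^{O(n\log n)}$ bounds for
two-way alternating automata on finite words~\cite{GO}, for complementing parity
word automata~\cite{CZ}, and in termination analysis~\cite{BenAmram}. Reading a
separating formula off a disjointness game is an idea of Santocanale \&
Arnold~\cite{SA}. Our alternation-free case is a form of Rabin's separation
theorem~\cite{Rabin}; Craig interpolation for the one-way alternation-free
fragment was proved by Marti \& Venema~\cite{MV}. We assign priorities to a
strategy graph by the method of~\cite{BKS}. The models in our second lower bound
adapt the permutation games used in lower bounds for Streett and Rabin
games~\cite{DJW,CPPST}.

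\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. A bounded infinite sequence of natural numbers is
\emph{even} if the largest value occurring infinitely often is even, and
\emph{odd} otherwise. The facts on games that we use are listed in
Appendix~\ref{app:games}.

\subsection{Two-way modal $\mu$-calculus}

\paragraph{Syntax.}
The set $\Act$ of actions has an involution $a\mapsto\conv a$ without fixed
points. Formulas are given by
\[
\phi::=\bot\mid\top\mid p\mid\ol p\mid x\mid\phi\lor\phi\mid\phi\land\phi\mid
\dia a\phi\mid[a]\phi\mid\mu x.\phi\mid\nu x.\phi,
\]
and have no free variables unless they occur as parts of larger formulas. The
negation $\ol\phi$ is obtained by dualising all operators and literals, and
$\phi\to\psi$ abbreviates $\ol\phi\lor\psi$. The \emph{closure} of $\phi$ is the
least set that contains $\phi$, the direct subformulas of its boolean and modal
members, and the unfoldings of its fixpoint members. Alternation depth is defined
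as in~\cite{KMV}, and \emph{alternation-free} means of depth at most~$1$. Negation
preserves size and alternation depth.

It is convenient to present formulas as graphs. A \emph{parity formula} is a
finite directed graph with vertex set $V$, an initial vertex $v_I$ and a priority
map $\Omega:V\to\mathbb N$. Each vertex $v$ is labelled in one of three ways: by
$\top$, $\bot$ or a literal, and then it has no successor; by $\land$ or $\lor$,
and then it has one or two successors; or by a modality, and then it has one
successor $v^+$. The parity formula is \emph{weak} if $\Omega$ is constant on each
strongly connected component. In that case we may take all priorities in
$\{1,2\}$.

\paragraph{Semantics.}
A \emph{model} $\bbS$ has a set $S$ of points, a valuation, and relations $R_a$
such that $R_{\conv a}$ is the converse of $R_a$. The \emph{evaluation game} of a
parity formula has positions $(v,s)\in V\times S$, of priority $\Omega(v)$.
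Player $\exists$ moves at disjunctions and diamonds, and $\forall$ at conjunctions
and boxes. At a boolean vertex one moves to $(w,s)$ for a successor $w$ of $v$.
At $\dia a$ or $[a]$ one moves to $(v^+,t)$ with $sR_at$. At a vertex without
successors $\exists$ wins iff its label is true at $s$. She wins an infinite match
iff its sequence of priorities is even. We call $v$ \emph{true} at $s$ if
$\exists$ wins from $(v,s)$, and the formula is true at $s$ if $v_I$ is.

\begin{fact}[{\cite[Sections 6 and 7]{KMV}}]\label{fact:graphs}
A formula $\phi$ of alternation depth at most $d\ge1$ is equivalent to a parity
formula with $|\phi|$ vertices and priorities at most $d$, which is weak if $d=1$.
Conversely, a parity formula with $m$ vertices is equivalent to a formula of size
$O(m)$, which is alternation-free if the parity formula is weak. Neither
translation introduces new symbols.
\end{fact}

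These translations are syntactic and work for any set of modalities. We use them
tacitly. We write $\bbS,s\sat\phi$ for truth at a point, and $\phi\vDash\psi$ if
$\bbS,s\sat\phi$ always implies $\bbS,s\sat\psi$.

Our interpolants will be given by an initial term and finitely many equations
$X_u=t_u$, each with a priority. The terms are fixpoint-free, and in $t_u$ all
variables occur under a modality. Such a system denotes a parity formula: take
disjoint syntax trees of the terms, identify each leaf $X_u$ with the root of
$t_u$, and give the vertices of $t_u$ the priority of its equation. The remaining
vertices get priority $0$.

\subsection{Simulations}

A \emph{tree model} is a rooted tree with a valuation, in which each node other
than the root is an \emph{$a$-child} of its parent for exactly one $a\in\Act$. We
put $xR_ay$ iff $y$ is an $a$-child of $x$ or $x$ is an $\conv a$-child of $y$.
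The \emph{unravelling} of $\bbS,s_0$ is the tree model of all walks
$s_0a_1s_1\cdots a_ms_m$ with $s_{i-1}R_{a_i}s_i$. A walk has the valuation of its
last point, and its $a$-children are its extensions by one $a$-step.

\begin{definition}
A \emph{$\Sigma$-simulation} from $\bbS$ to $\bbS'$ is a relation $Z$ such that
for all $sZs'$:
\begin{itemize}
\item every literal in $\Sigma$ that is true at $s$ is true at $s'$;
\item (forth) if $\dia a\in\Sigma$ and $sR_at$, then $s'R_at'$ and $tZt'$ for some
$t'$;
\item (back) if $[a]\in\Sigma$ and $s'R_at'$, then $sR_at$ and $tZt'$ for some $t$.
\end{itemize}
We write $\bbS,s\preceq_\Sigma\bbS',s'$ if some $\Sigma$-simulation relates $s$ to
$s'$.
\end{definition}

A $\Sigma$-simulation preserves the truth of every formula whose symbols lie in
$\Sigma$, since $\exists$ can copy a winning strategy along it. In particular a
pointed model and the root of its unravelling satisfy the same formulas. The next
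lemma is a directed variant of the bisimulation product~\cite{Marx}. It is the
reason why a modality can be separated from its converse.

\begin{lemma}[Amalgamation]\label{lem:amalg}
If $\bbS_1,s_1\preceq_{\Sigma_1\cap\Sigma_2}\bbS_2,s_2$, then there is a pointed
model $\bbT,x$ with
$\bbS_1,s_1\preceq_{\Sigma_1}\bbT,x\preceq_{\Sigma_2}\bbS_2,s_2$.
\end{lemma}

\begin{proof}
Let $Z$ be the given simulation. We build a tree model whose nodes have labels
$(s,t)\in Z$, $(s,-)$ or $(-,t)$, with $s\in S_1$ and $t\in S_2$. The root has
label $(s_1,s_2)$. A node labelled $(s,t)$ has an $a$-child labelled
\begin{itemize}
\item $(s',t')$, for every $(s',t')\in Z$ with $sR_as'$ and $tR_at'$;
\item $(s',-)$, for every $s'$ with $sR_as'$, provided $\dia a\notin\Sigma_2$;
\item $(-,t')$, for every $t'$ with $tR_at'$, provided $[a]\notin\Sigma_1$.
\end{itemize}
A node labelled $(s,-)$ has the valuation of $s$, and an $a$-child $(s',-)$ for
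every $s'$ with $sR_as'$. Nodes $(-,t)$ are treated likewise. At a node $(s,t)$, a
proposition on which $s$ and $t$ agree gets their common value. Otherwise one of
its literals, say $\ell$, is true at $s$ and false at $t$, so that
$\ell\notin\Sigma_1\cap\Sigma_2$. We then make $\ell$ true iff $\ell\in\Sigma_1$.

Relate $s\in S_1$ to all nodes with first component $s$. Literals in $\Sigma_1$
are preserved. Let $\dia a\in\Sigma_1$ and $sR_as'$. A node $(s,-)$ has an
$a$-child $(s',-)$. A node $(s,t)$ has an $a$-child $(s',t')$ if
$\dia a\in\Sigma_2$, and an $a$-child $(s',-)$ otherwise. Now let
$[a]\in\Sigma_1$. If a node has a first component, then so do its parent and all
its $a$-children. First components of $R_a$-related nodes are $R_a$-related, so
the back condition holds. Hence we have a $\Sigma_1$-simulation. By the symmetric
argument, relating nodes to their second components gives a
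$\Sigma_2$-simulation.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\phi\vDash\psi$ and $\Sym(\phi)\cap\Sym(\psi)\subseteq\Sigma$. If
$\bbS,s\sat\phi$ and $\bbS,s\preceq_\Sigma\bbS',s'$, then $\bbS',s'\sat\psi$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:amalg} with $\Sigma_1=\Sym(\phi)$ and $\Sigma_2=\Sym(\psi)$.
\end{proof}

\section{Rank patterns}\label{sec:patterns}

In this section and the next we fix a parity formula $\phi$ with a set $V$ of $n$
vertices and with priorities at most $2k$. By closing gaps between priorities we
may assume $1\le k\le n$. We list the odd priorities in decreasing order as
$o_j=2(k-j)+1$, for $j\in[k]$. Ties between vertices are broken by a fixed order
on $V$.

\subsection{Patterns and ranks}

\begin{definition}
A \emph{pattern} on a finite set is a sequence $\le_1,\dots,\le_k$ of total
preorders on it such that $x<_jy$ implies $x<_{j+1}y$. We write $\equiv_j$ for the
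equivalence induced by $\le_j$, and let $x\equiv_0y$ hold always.

If $x$ is a copy of the vertex $v$, we write $x\rhd y$ if $x\ge_jy$ for all $j$
with $o_j\ge\Omega(v)$, and $x>_jy$ in case $o_j=\Omega(v)$.
\end{definition}

Note that $x\le_{j+1}y$ implies $x\le_jy$. A set of $m$ elements carries at most
$m!\,(k+1)^m$ patterns. Indeed, to determine a pattern it suffices to list the
elements in $\le_k$-increasing order, and to give for each two neighbours in the
list the least $j$, if any, for which they are not $\equiv_j$-equivalent.

An assignment of $k$-tuples of ordinals \emph{induces} a pattern, in which $\le_j$
compares the first $j$ coordinates lexicographically. We apply this to the
following standard ranks~\cite{SE}. Given a model, fix a positional strategy for
$\exists$ that wins from all her winning positions. Call a move from such a
position \emph{guided} if it is made by $\forall$ or follows this strategy.

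\begin{lemma}\label{lem:ranks}
There are ordinals $\rk_1(\pi),\dots,\rk_k(\pi)$ for all positions $\pi$ such
that every guided move from $\pi$ to $\pi'$ satisfies $\rk_j(\pi)\ge\rk_j(\pi')$
if $o_j\ge\Omega(\pi)$, and $\rk_j(\pi)>\rk_j(\pi')$ if $o_j=\Omega(\pi)$. Hence
$\pi\rhd\pi'$ in the induced pattern.
\end{lemma}

\begin{proof}
Put $\pi\succ_j\pi'$ if there are guided moves $\pi=\pi_0,\dots,\pi_m=\pi'$ with
$m\geq1$ and $\max_{i<m}\Omega(\pi_i)=o_j$. An infinite $\succ_j$-chain would give
a guided match lost by $\exists$. So $\succ_j$ is well-founded, and we let $\rk_j$
be its rank function. Consider a guided move from $\pi$ to $\pi'$. If
$\Omega(\pi)\le o_j$, then $\pi'\succ_j\pi''$ implies $\pi\succ_j\pi''$. If
$\Omega(\pi)=o_j$, then $\pi\succ_j\pi'$.
\end{proof}

\subsection{Tracking descents}

An \emph{edge pattern} is a pattern on $V^\circ\cup V$, where
$V^\circ=\{v^\circ\mid v\in V\}$ is a disjoint copy of $V$. The copy $V^\circ$
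stands for the vertices at the parent of a node, and $V$ for those at the node
itself. An edge pattern $P'$ \emph{follows} $P$ if $P'$ orders $V^\circ$ in the
way that $P$ orders $V$.

An edge pattern determines a map $f:V\to V$, and a \emph{colour} in
$\{0,\dots,2k\}$ for each $v\in V$. Let $g\le k$ be greatest such that the set
$Y=\{w\in V\mid w\equiv_gv^\circ\}$ is nonempty. If some $w\in Y$ satisfies
$w\le_kv^\circ$, let $f(v)$ be a $\le_k$-greatest such $w$. Otherwise let $f(v)$
be any element of $Y$. The colour of $v$ is
\[
\begin{cases}
0&\text{if }g=k,\\
o_{g+1}&\text{if }g<k\text{ and }f(v)<_{g+1}v^\circ,\\
o_{g+1}+1&\text{if }g<k\text{ and }f(v)>_{g+1}v^\circ.
\end{cases}
\]

We follow the iterates of these maps by means of names. A \emph{naming} is a
bijection $\kappa:V\to[n]$. Its \emph{update} along an edge pattern is the pair
$(\kappa',c)$ of a naming $\kappa'$ and a vector $c\in\{0,\dots,2k\}^n$, defined
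as follows. The name $\iota=\kappa(v)$ \emph{survives} if it is the least name of
a vertex $u$ with $f(u)=f(v)$. In that case $\kappa'(f(v))=\iota$, and $c(\iota)$
is the colour of $v$. Every other name $\iota$ has $c(\iota)=2k$, and $\kappa'$
assigns these names, in order, to the vertices outside the range of $f$.

Now let $P_1,P_2,\dots$ be edge patterns, each following the previous one. We view
$P_{i+1}$ as a pattern on $V^i\cup V^{i+1}$, where $V^i$ is the copy of $V$ at
time $i$. Consider sequences $(z_i)_{i\ge m}$ with $z_i\in V^i$, starting at any
time $m$. Such a sequence is a \emph{$j$-descent} if $z_i\ge_jz_{i+1}$ for all
$i$, strictly for infinitely many $i$. It is a \emph{thread} if each $z_{i+1}$ is
the image of $z_i$ under the map $f$ of $P_{i+1}$. A thread is \emph{even} if its
sequence of colours is. Finally, let $\kappa_0$ be any naming and let
$(\kappa_{i+1},c_{i+1})$ be the update of $\kappa_i$ along $P_{i+1}$.

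\begin{lemma}\label{lem:threads}
The following are equivalent:
\begin{enumerate}
\item[(a)] there is no $j$-descent, for any $j\in[k]$;
\item[(b)] every thread is even;
\item[(c)] for every name $\iota$ the sequence $(c_i(\iota))_{i\ge1}$ is even.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). A step of colour below $o_j$ stays in its $\equiv_j$-class,
and a step of colour $o_j$ is strictly decreasing for $\le_j$. So a thread whose
largest recurring colour is $o_j$ ends in a $j$-descent.

(b)$\Rightarrow$(a). Assume (b), and suppose that $(z_i)$ is a $j$-descent, with
$j$ least possible. After discarding an initial segment we have
$z_i\equiv_{j-1}z_{i+1}$ for all $i$.

\claim{1} Let $(x_i)_{i\ge m}$ be the thread with $x_m=z_m$. Then for all $i\ge m$
we have $x_i\equiv_{j-1}z_i$, $x_i\ge_jz_i$ and $x_i\ge_jx_{i+1}$. Moreover,
$x_i\equiv_jx_{i+1}$ for all large $i$.

\claimproof{1} Assume the first two statements for $i$. Then
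$x_i\equiv_{j-1}z_{i+1}$ and $x_i\ge_jz_{i+1}$. So the number $g$ in the
definition of $f(x_i)$ is at least $j-1$, and $x_{i+1}\equiv_{j-1}z_{i+1}$.

If $g\ge j$, then $x_{i+1}\equiv_jx_i\ge_jz_{i+1}$, and the step has a colour below
$o_j$. If $g=j-1$, then $z_{i+1}\in Y$ and $z_{i+1}<_jx_i$, so that
$z_{i+1}<_kx_i$. By the choice of $f(x_i)$ we get $z_{i+1}\le_kx_{i+1}\le_kx_i$.
Hence $z_{i+1}\le_jx_{i+1}<_jx_i$, and the step has colour $o_j$. This completes
the induction. As the thread is even, the second case occurs only finitely often.
\claimend

Given such a thread, choose $m'>m$ so that $x_i\equiv_jx_{i+1}$ for all
$i\ge m'-1$ and $z_{m'-1}>_jz_{m'}$. Then $x_{m'}>_jz_{m'}$. The thread $(x'_i)$
starting at $z_{m'}$ is non-increasing for $\le_j$ by Claim~1, so $x_i>_jx'_i$ for
all $i\ge m'$. We can repeat the argument with $(x'_i)$, and so on. This yields
$n+1$ threads that are pairwise distinct at all large times, contradicting
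$|V|=n$.

(b)$\Leftrightarrow$(c). Along a thread the names $\kappa_i(x_i)$ do not increase.
So they are eventually equal to some $\iota$. From then on $\iota$ always survives
and receives the colours of the thread. Conversely, a name that always survives
from some time on follows a thread. Any other name receives the greatest colour
$2k$ infinitely often.
\end{proof}

\section{Pattern automata}

\subsection{Automata and runs}

\begin{definition}
An \emph{automaton} has a finite set $Q$ of states, a set $Q_I\subseteq Q$ of
initial states, and finitely many \emph{colourings} $Q\to\mathbb N$. For each
state $q$ it has a consistent set $\Lambda(q)$ of literals and, for each action
$a$, a set $\Delta_a(q)\subseteq Q$ and a family $\calD_a(q)$ of subsets of
$\Delta_a(q)$, called \emph{demands}. An infinite sequence of states is
\emph{successful} if it is even under every colouring.

A \emph{run} on a tree model is a labelling $\rho$ of its nodes by states such
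that, for all nodes $x$ and actions $a$:
\begin{enumerate}
\item[(R1)] the literals in $\Lambda(\rho(x))$ are true at $x$;
\item[(R2)] every $a$-child of $x$ has its state in $\Delta_a(\rho(x))$;
\item[(R3)] every $D\in\calD_a(\rho(x))$ contains the state of an $a$-child of $x$;
\item[(R4)] the sequence of states along every infinite branch is successful.
\end{enumerate}
The run is \emph{initial} if the state at the root is initial.
\end{definition}

\begin{proposition}\label{prop:aut}
There is an automaton $\bbA_\phi$ with $2^{O(n\log n)}$ states and $n$ colourings
into $\{0,\dots,2k\}$ such that:
\begin{enumerate}
\item $\Lambda(q)\subseteq\Sym(\phi)$, and each state has at most $n$ demands in
total;
\item if $\bbS,s\sat\phi$, then the unravelling of $\bbS,s$ has an initial run;
\item every tree model with an initial run satisfies $\phi$ at its root;
\item every state labels the root of some run.
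\end{enumerate}
If all priorities of $\phi$ lie in $\{1,2\}$, then a single colouring into
$\{1,2\}$ suffices.
\end{proposition}

The states are the tuples $(W,P,\kappa,c)$, where $W\subseteq V$, $P$ is an edge
pattern, $\kappa$ is a naming and $c\in\{0,\dots,2k\}^n$, subject to these
conditions:
\begin{itemize}
\item no vertex in $W$ is labelled $\bot$, and the literals labelling vertices in
$W$ form a consistent set, which we take as $\Lambda$;
\item if $v\in W$ is labelled $\land$, then all its successors $w$ satisfy $w\in W$
and $v\rhd w$ in $P$;
\item if $v\in W$ is labelled $\lor$, then some successor $w$ satisfies $w\in W$
and $v\rhd w$ in $P$.
\end{itemize}
A state is initial if $v_I\in W$, and its $\iota$-th colour is $c(\iota)$. The
number of states is at most
\[
2^n\cdot(2n)!\,(k+1)^{2n}\cdot n!\cdot(2k+1)^n=2^{O(n\log n)}.
\]
For $q=(W,P,\kappa,c)$, the set $\Delta_a(q)$ consists of the states
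$(W',P',\kappa',c')$ such that:
\begin{itemize}
\item $P'$ follows $P$, and $(\kappa',c')$ is the update of $\kappa$ along $P'$;
\item if $v\in W$ is labelled $[a]$, then $v^+\in W'$ and $v^\circ\rhd v^+$ in $P'$;
\item if $v\in W'$ is labelled $[\conv a]$, then $v^+\in W$ and
$v\rhd(v^+)^\circ$ in $P'$.
\end{itemize}
The family $\calD_a(q)$ has a demand $D_v$ for each $v\in W$ labelled $\dia a$.
This demand consists of the states in $\Delta_a(q)$ with $v^+\in W'$ and
$v^\circ\rhd v^+$ in $P'$.

\subsection{Soundness and Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:aut}]
Item 1 holds by construction.

\emph{Item 2.} Label a walk $s_0a_1\cdots a_ms_m$ as follows. Let $W$ be the set of
vertices true at $s_m$. Let $P$ be induced by giving $v$ the ranks of $(v,s_m)$
and $v^\circ$ the ranks of $(v,s_{m-1})$, where $s_{-1}=s_0$. Choose $\kappa$ and
$c$ arbitrarily at the root, and update them along the edges. By
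Lemma~\ref{lem:ranks} these labels are states and satisfy (R1)--(R3). Here a
demand $D_v$ is met by extending the walk according to $\exists$'s move at
$(v,s_m)$. Such an extension is a child even if that move returns to $s_{m-1}$.
The lexicographic order on $j$-tuples of ordinals is well-founded, so no branch
has a descent. Now (R4) follows from Lemma~\ref{lem:threads}.

\emph{Item 3.} Take an initial run, and write $W_x$ for the first component of the
state at a node $x$. Call two positions of the evaluation game \emph{close} if
their nodes are equal or adjacent. If $y$ is a child of $x$, we read the edge
pattern of $y$ as a pattern on $V\times\{x,y\}$. By (R2) these patterns agree where
they overlap, so any two close positions can be compared unambiguously.

Starting from $v_I$ at the root, $\exists$ plays as follows. At a disjunction she
picks a successor as in the definition of states. At a diamond $v$ she moves to a
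child that meets the demand $D_v$. Then every position $(v,x)$ of the match has
$v\in W_x$, and every move from $\pi$ to $\pi'$ satisfies $\pi\rhd\pi'$. For a move
of $\forall$ to the parent, this is the last clause in the definition of
$\Delta_a$. In particular $\exists$ wins all finite matches.

\claim{1} Let $\pi_0\ge_j\pi_1\ge_j\dots\ge_j\pi_m$, with consecutive positions
close. If $\pi_0$ and $\pi_m$ are close, then $\pi_0\ge_j\pi_m$. This inequality is
strict if one of the steps is.

\claimproof{1} We use induction on $m$. Let $E$ consist of the nodes of $\pi_0$ and
$\pi_m$. If all $\pi_i$ have their nodes in $E$, we use transitivity in a single
pattern. Otherwise choose $\pi_i$ whose node $y$ is at maximal distance from $E$,
and let $y'$ be the neighbour of $y$ that is nearer to $E$. Then $0<i<m$, and the
nodes of $\pi_{i-1}$ and $\pi_{i+1}$ lie in $\{y,y'\}$. By transitivity in the
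pattern of this edge we can delete $\pi_i$ from the chain, without losing
strictness.
\claimend

Suppose that $\exists$ loses an infinite match, with largest recurring priority
$o_j$. A tail of the match is then a $\ge_j$-chain with infinitely many strict
steps. By Claim~1 no position occurs infinitely often, so each node is visited
only finitely often. Let $x_0$ be the root, let $z_i$ be the last position of the
match at $x_i$, and let $x_{i+1}$ be the node of the next position. Then
$x_0x_1\cdots$ is a branch of the tree. By Claim~1 a tail of $(z_i)$ is a
$j$-descent along this branch. This contradicts (R4) and Lemma~\ref{lem:threads}.

\emph{Item 4.} Delete all states that do not label the root of a run, also from
$Q_I$, from the sets $\Delta_a(q)$ and from the demands. A deleted state occurs in
no run, so the runs are unchanged.

\emph{Priorities in $\{1,2\}$.} Here we take $k=1$. Replace the components
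$\kappa,c$ of a state by a token $\tau\in V\cup\{*\}$, updated along an edge
pattern as follows. If $\tau=*$, then $\tau'$ is a $\le_1$-greatest element of $V$.
Otherwise $\tau'$ is a $\le_1$-greatest $w\in V$ with $w<_1\tau^\circ$, or $*$ if
there is none. A state has colour $2$ if $\tau=*$, and colour $1$ otherwise.

On an unsuccessful branch the token eventually traces a descent, so the proof of
item~2 still applies. In item~3 a lost match eventually has priority $1$
throughout, so we obtain $z_i>_1z_{i+1}$ for all $i$ from some $m$ on. If
$\tau_l=*$ for some $l\ge m$, then by induction $\tau_i\ne*$ and $\tau_i\ge_1z_i$
for all $i>l$. Hence the branch is unsuccessful, as required. Item~4 is obtained
as before.
\end{proof}

The interpolation proofs will produce labellings that meet only some of the
demands. These can be completed.

\begin{lemma}[Completion]\label{lem:completion}
Let $C\subseteq\Act$. Suppose a tree model $\bbT$ is labelled by states of
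$\bbA_\phi$, with an initial state at the root, so that (R1), (R2) and (R4) hold,
and (R3) holds for all $a\in C$. Then $\bbT$ extends to a tree model that satisfies
$\phi$ at the root, and in which no node of $\bbT$ has a new $R_a$-successor for
any $a\in C$.
\end{lemma}

\begin{proof}
Consider a node $x$ with state $q$, an action $a\notin C$ and a demand
$D\in\calD_a(q)$. By Proposition~\ref{prop:aut}(4), $D$ is nonempty and there is a
tree model with a run whose root state lies in $D$. Attach it as an $a$-child of
$x$. Doing this for all $x,a,D$ gives an initial run, since every infinite branch
stays in $\bbT$ or ends in an attached tree. Now apply
Proposition~\ref{prop:aut}(3).
\end{proof}

\section{Interpolation}

\subsection{Lyndon interpolation}

\begin{theorem}[Lyndon interpolation]\label{thm:lyndon}
If $\phi\vDash\psi$ and $|\phi|+|\psi|\le n$, then there is a Lyndon interpolant of
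size $2^{O(n\log n)}$. If $\phi$ and $\psi$ are alternation-free, it can be chosen
alternation-free.
\end{theorem}

\begin{proof}
Let $\Sigma=\Sym(\phi)\cap\Sym(\psi)$, $\bbA=\bbA_\phi$ and
$\bbB=\bbA_{\ol\psi}$. We use $q$ for states of $\bbA$ and $r$ for states of
$\bbB$. Two players, Prover and Builder, play the following game. Builder starts
by choosing a pair of initial states. At a pair $(q,r)$, Prover has three kinds of
move.
\begin{enumerate}
\item He names a literal $\ell\in\Lambda(q)$ with $\ol\ell\in\Lambda(r)$, and wins.
Note that then $\ell\in\Sigma$.
\item He picks $\dia a\in\Sigma$ and $D\in\calD_a(q)$. Builder picks the next pair
from $D\times\Delta_a(r)$.
\item He picks $[a]\in\Sigma$ and $D\in\calD_a(r)$. Builder picks the next pair from
$\Delta_a(q)\times D$.
\end{enumerate}
A sequence of pairs is \emph{$\bbA$-successful} if its first components form a
successful sequence, and \emph{$\bbB$-successful} if its second components do.
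Builder wins an infinite match iff it is both.

\claim{1} Prover has a positional winning strategy.

\claimproof{1} His winning condition is a disjunction of parity conditions. By
Fact~\ref{fact:games} it suffices to show that Builder has no winning strategy.

Suppose she has one. Let $\bbT$ be the tree of partial matches that follow it and
end in a pair. The $a$-children of a node are its extensions by one round with
action $a$. At a node ending in $(q,r)$ the set $\Lambda(q)\cup\Lambda(r)$ is
consistent, and we choose a valuation that makes it true.

The first components satisfy the assumptions of Lemma~\ref{lem:completion} for
$\bbA$ and $C=\{a\mid\dia a\in\Sigma\}$. This gives an extension $\bbT_1$ that
satisfies $\phi$ at the root. The second components satisfy them for $\bbB$ and
$C=\{a\mid[a]\in\Sigma\}$, which gives an extension $\bbT_2$ that satisfies
$\ol\psi$ at the root. The identity on $\bbT$ is a $\Sigma$-simulation from
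$\bbT_1$ to $\bbT_2$. This contradicts Corollary~\ref{cor:transfer}.
\claimend

Fix such a strategy. Let $H$ be the graph of the pairs that are reachable when
Prover follows it, with an edge for each possible round. Success does not depend
on finite prefixes, so no infinite path in $H$ is both $\bbA$- and
$\bbB$-successful.

\claim{2} There is a priority map on $H$ under which all $\bbA$-successful paths
are even and all $\bbB$-successful paths are odd.

\claimproof{2} We prove this for all induced subgraphs $X$ of $H$, by induction on
their size. If $X$ has no infinite path there is nothing to prove. If $X$ is not
strongly connected we treat its components separately, since every infinite path
ends in one of them.

Otherwise some path visits every pair in $X$ infinitely often. Suppose it is not
$\bbA$-successful. Then some colouring of $\bbA$ has an odd maximum on $X$,
attained at a pair $u$. Apply the induction hypothesis to $X\setminus\{u\}$, and
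give $u$ an odd priority above all others. A path in $X$ that visits $u$
infinitely often is odd and is not $\bbA$-successful. Every other path ends in
$X\setminus\{u\}$. If instead the chosen path is not $\bbB$-successful, we argue
in the same way with an even priority.
\claimend

For each $(q,r)\in H$ we take an equation with the priority given by Claim~2.
According to the kind of Prover's move at $(q,r)$, it is
\[
Y_{q,r}=\ell,\qquad
Y_{q,r}=\dia a\bigvee_{q'\in D}\ \bigwedge_{r'\in\Delta_a(r)}Y_{q',r'},
\qquad\text{or}\qquad
Y_{q,r}=[a]\bigvee_{q'\in\Delta_a(q)}\ \bigwedge_{r'\in D}Y_{q',r'}.
\]
Let $\theta$ be given by these equations and the initial term
$\bigvee_q\bigwedge_rY_{q,r}$, where $q$ and $r$ range over the initial states.
Then $\Sym(\theta)\subseteq\Sigma$. The size of $\theta$ is polynomial in the
numbers of states of $\bbA$ and $\bbB$, and so it is $2^{O(n\log n)}$.

Suppose $\bbS,s\sat\phi$, and take an initial run of $\bbA$ on the unravelling. In
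the evaluation game of $\theta$ on $\bbS$, player $\exists$ ensures that at each
variable $Y_{q,r}$ the state $q$ labels the walk traversed so far. She chooses her
moves at diamonds by (R3), and at each disjunction she picks the state of the
current walk. After a box this state is available by (R2). Every literal reached
is true by (R1). An infinite match follows an $\bbA$-successful path of $H$, which
is even. Hence $\phi\vDash\theta$.

Dually, if $\bbS,s\sat\ol\psi$, then $\forall$ follows an initial run of $\bbB$. He
uses (R3) at boxes, and at each conjunction he picks the state of the current
walk. Every literal reached is false. An infinite match follows a
$\bbB$-successful path, which is odd. Hence $\theta\vDash\psi$.

Finally, let $\phi$ and $\psi$ be alternation-free. Then we may assume that $\bbA$
and $\bbB$ each have one colouring, into $\{1,2\}$. By the argument for Claim~2, on
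a strongly connected component of $H$ that contains a cycle one of these
colourings is constantly $1$. Give the whole component priority $1$ if this holds
for $\bbA$, and priority $2$ otherwise. This map satisfies Claim~2, and the
resulting parity formula is weak.
\end{proof}

\begin{corollary}[Beth definability]
Let $|\phi(p)|\le n$ and $\phi(p)\land\phi(q)\vDash p\leftrightarrow q$, where $q$
is fresh. Then $\phi(p)\vDash p\leftrightarrow\theta$ for a formula $\theta$ of size
$2^{O(n\log n)}$ that uses only the actions of $\phi$ and its propositions other
than $p$. If $\phi$ is alternation-free, $\theta$ can be chosen alternation-free.
\end{corollary}

\begin{proof}
Take for $\theta$ the interpolant that Theorem~\ref{thm:lyndon} gives for
$\phi(p)\land p\vDash\phi(q)\to q$.
\end{proof}

\subsection{Uniform interpolation}

Let $\Lists_{n,k}$ be the set of linear orderings of $[n]\times[k]$ in which
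$(i,l)$ always precedes $(i,l+1)$. We call them \emph{lists}. A list is determined
by the sequence of its first components, and one obtains lists by ordering each
level $[n]\times\{l\}$ separately. Therefore
\[
(n!)^k\le|\Lists_{n,k}|\le n^{nk}.
\]
The next lemma is the usual index appearance record, specialised to conjunctions
of parity conditions (compare~\cite{CHP}). Its proof is in
Appendix~\ref{app:records}.

\begin{lemma}\label{lem:records}
There is a deterministic word automaton over $\{0,\dots,2k\}^n$ with at most
$(2nk+1)\,|\Lists_{n,k}|$ states, each carrying a priority, whose run on an
infinite word is even iff all $n$ components of the word are even.
\end{lemma}

\begin{theorem}[Uniform interpolation]\label{thm:uniform}
Let $\phi$ have size at most $n$ and alternation depth at most $d\ge1$, and let
$\Sigma$ be a set of symbols. Then $\phi$ has a uniform $\Sigma$-interpolant
$\theta$ of size $2^{O(dn\log n)}$. Moreover,
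\begin{equation}\label{eq:sem}
\bbS,s\sat\theta\quad\text{iff}\quad
\bbS',s'\sat\phi\text{ and }\bbS',s'\preceq_\Sigma\bbS,s\text{ for some }\bbS',s'.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma=\Sigma\cap\Sym(\phi)$ and take $\bbA_\phi$ with $k\le d$. Let the
automaton of Lemma~\ref{lem:records} have initial state $e_0$, and write
$e\cdot q$ for the state it reaches from $e$ on reading the colours of $q$. For
all $q$ and $e$ we take the equation
\[
X_{q,e}=\bigwedge\bigl(\Lambda(q)\cap\Gamma\bigr)
\ \land\bigwedge_{\substack{\dia a\in\Gamma\\D\in\calD_a(q)}}
\dia a\bigvee_{q'\in D}X_{q',e\cdot q'}
\ \land\bigwedge_{[a]\in\Gamma}[a]\bigvee_{q'\in\Delta_a(q)}X_{q',e\cdot q'},
\]
with the priority of $e$. Let $\theta$ have the initial term
$\bigvee_{q\in Q_I}X_{q,e_0}$. Then $\Sym(\theta)\subseteq\Gamma$, and $\theta$ has
size $2^{O(dn\log n)}$. An infinite match is won by $\exists$ iff its sequence of
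states $q$ is successful.

If $\bbS,s\sat\phi$, then $\exists$ wins the game of $\theta$ by following an
initial run on the unravelling, as in the proof of Theorem~\ref{thm:lyndon}. So
$\phi\vDash\theta$. Since $\Sigma$-simulations preserve $\theta$, this gives the
direction from right to left in~\eqref{eq:sem}.

Conversely, fix a winning strategy for $\exists$ that witnesses
$\bbS,s\sat\theta$. Let $\bbT$ be the tree of partial matches that follow it and
end at a variable. The $a$-children of a node are its extensions to the next
variable through $\dia a$ or $[a]$. If a node $x$ ends in the position
$(X_{q,e},t)$, label it by $q$ and put $h(x)=t$. Make $\Lambda(q)$ true at $x$, and
copy the values of all other propositions from $t$.

Lemma~\ref{lem:completion} applies with $C=\{a\mid\dia a\in\Gamma\}$, and gives an
extension $\bbT'$ that satisfies $\phi$ at the root. We check that the graph of
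$h$ is a $\Gamma$-simulation from $\bbT'$ to $\bbS$. A literal in $\Gamma$ that is
true at $x$ either lies in $\Lambda(q)$ or was copied; in both cases it is true at
$h(x)$. The forth condition holds because $h$ preserves all relations on $\bbT$,
and nodes of $\bbT$ have no new $R_a$-successors for $a\in C$. The back condition
holds because at a box $\forall$ may choose any successor. As
$\Gamma=\Sym(\phi)\cap\Sigma$, Lemma~\ref{lem:amalg} now yields a pointed model as
required in~\eqref{eq:sem}.

By~\eqref{eq:sem} and Corollary~\ref{cor:transfer}, $\theta\vDash\psi$ whenever
$\phi\vDash\psi$ and $\Sym(\phi)\cap\Sym(\psi)\subseteq\Sigma$.
\end{proof}

\begin{remark}
Both kinds of interpolant can be computed, as parity formulas, in time
$2^{n^{O(1)}}$. Whether a state labels the root of a run is decided by the game in
which one player picks a demand and the other picks a state in it. By
Lemma~\ref{lem:records}, this game and the Prover--Builder game reduce to parity
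games with exponentially many positions and polynomially many priorities. A
positional strategy for Prover is found by fixing his moves one position at a
time, solving the game again for each candidate move.
\end{remark}

\section{Lower bounds}

Our examples use one action $a$. We write $\Diamond$, $\Box$ and $\blacksquare$ for
$\dia a$, $[a]$ and $[\conv a]$. Successors, predecessors and paths in a model
refer to $R_a$, and in the models we construct all actions other than $a$ and
$\conv a$ are empty.

\subsection{Craig interpolants}

Here the interpolant has to decide whether a given permutation belongs to a given
set of permutations. Both membership and non-membership can be certified by
marking an acyclic graph.

\begin{theorem}\label{thm:lowercraig}
For $n\ge2$ there are alternation-free formulas $\phi_n\vDash\psi_n$ of length
$O(n)$ all of whose Craig interpolants in $\Ltwo$ have size at least $n!$.
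\end{theorem}

\begin{proof}
We use propositions $b_1,\dots,b_{n+1}$ and $q$, and \emph{marks} $m,m_1,m_2$. Put
\[
p_i=b_i\land\ol{b_{i+1}},\qquad
\lambda=b_1\land\ol{b_{n+1}}\land\bigwedge_{i\in[n]}(b_{i+1}\to b_i).
\]
A point satisfying $\lambda$ satisfies exactly one $p_i$, and we call $i$ its
\emph{label}. With fresh variables $z$, let
\[
\Box^*\xi=\mu z.(\xi\land\Box z),\qquad
\blacksquare^*\xi=\mu z.(\xi\land\blacksquare z),\qquad
\Diamond^*\xi=\mu z.(\xi\lor\Diamond z).
\]
Define
\begin{align*}
\alpha(\gamma,\delta)&=\mu y.\bigwedge_{i\in[n]}\Bigl(p_i\to\blacksquare^*\Box^*
 \bigl(p_i\to((\gamma\to\Box y)\land(\delta\to\blacksquare y))\bigr)\Bigr),\\
\phi_n&=\Diamond\Bigl(q\land\Box^*(m\land\lambda)\land
 \bigwedge_{i\in[n]}\mu z.\bigl(p_i\lor(\Diamond\top\land\Box z)\bigr)\Bigr)
 \land\Diamond(\ol q\land\Box^*m)\land\Box^*\alpha(m,\bot),\\
\chi_n&=\Box\Bigl((q\land\Box^*m_1)\lor
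 \bigl(\ol q\land\Diamond^*(\lambda\land\Diamond(\lambda\land m_2))\bigr)\Bigr)
 \land\Box^*\alpha(m_1,m_2),
\end{align*}
and $\psi_n=\ol{\chi_n}$. The formulas $\phi_n$ and $\chi_n$ have length $O(n)$,
contain only least fixpoints, and share no mark.

\claim{1} $\phi_n\vDash\psi_n$.

\claimproof{1} Suppose that $s$ satisfies $\phi_n\land\chi_n$, and let $U$ be the
set of points reachable from $s$. Define a graph $G(\gamma,\delta)$ on $[n]$. It
has an edge $i\to j$ if there are $t,t'\in U$ satisfying $p_i$ and $p_j$,
respectively, such that either $t$ satisfies $\gamma$ and $tR_at'$, or $t$
satisfies $\delta$ and $t'R_at$.

If $\alpha(\gamma,\delta)$ holds throughout $U$, this graph is acyclic. To see
this, let $\beta_i$ be the least stage at which a $p_i$-point of $U$ enters the
approximation of the fixpoint $y$. From that point the operator
$\blacksquare^*\Box^*$ reaches all of $U$, by way of $s$. So an edge $i\to j$ forces
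$\beta_j<\beta_i$. Hence $G(m,\bot)$ and $G(m_1,m_2)$ are acyclic.

Take a maximal path from the $q$-successor provided by $\phi_n$. All its points
have labels and satisfy $m$ and $m_1$, and every label occurs on it. So of any two
distinct labels, one reaches the other along edges that lie in both graphs. From
the $\ol q$-successor provided by $\phi_n$, the formula $\chi_n$ leads to a point
satisfying $m$, with some label $i$, that has a successor satisfying $m_2$, with
some label $j$. Then $i\to j$ is an edge of $G(m,\bot)$ and $j\to i$ is an edge of
$G(m_1,m_2)$. So one of the two graphs has a cycle, a contradiction.
\claimend

We now construct a single finite acyclic model. For each permutation $\sigma$ of
$[n]$ it has two paths $u_\sigma$ and $w_\sigma$ of $n$ points, whose labels spell
$\sigma$. All these paths are disjoint, and $q$ holds exactly at the first points
of the paths $u_\sigma$. For each $\sigma$ and each set $X$ of permutations there
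is a further point $s_{\sigma,X}$, at which all propositions are false. Its
successors are the first points of $u_\sigma$ and of the $w_\tau$ with
$\tau\in X$. Let $\theta$ be a Craig interpolant. It contains no mark.

\claim{2} $\theta$ is true at $s_{\sigma,X}$ iff $\sigma\in X$.

\claimproof{2} Suppose we mark labelled points so that each step from a
$\gamma$-point to a successor, and from a $\delta$-point to a predecessor, leads to
a label that comes later in $\sigma$. Then $\alpha(\gamma,\delta)$ holds
everywhere: trivially at unlabelled points, and at the others by backward
induction along $\sigma$.

If $\sigma\in X$, let $m$ hold exactly on $u_\sigma$ and $w_\sigma$. Then
$s_{\sigma,X}$ satisfies $\phi_n$, and hence $\theta$. If $\sigma\notin X$, let
$m_1$ hold exactly on $u_\sigma$. Every $\tau\in X$ has an entry $i$ directly
followed by an entry $j$ that precedes $i$ in $\sigma$. Choose one such pair for
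each $\tau\in X$, and put $m_2$ on the point of $w_\tau$ labelled $j$. Its only
predecessor has label $i$. Then $s_{\sigma,X}$ satisfies $\chi_n$, and hence
falsifies $\theta$.
\claimend

View $\theta$ as a parity formula with $|\theta|$ vertices. Let the \emph{profile}
of $X$ consist of the $\Diamond$-vertices $v$ such that $v^+$ is true at the first
point of some $w_\tau$ with $\tau\in X$, and the $\Box$-vertices $v$ such that $v^+$
is false at some such point. Suppose that $X$ and $X'$ have the same profile. The
points $s_{\sigma,X}$ and $s_{\sigma,X'}$ have no predecessors, so they agree on
all modal vertices, as well as on all literals. It follows that they agree on
$\theta$: the winner at one point copies the winning strategy at the other until
a modal vertex is reached, and wins from there. This holds for all $\sigma$, so
$X=X'$ by Claim~2. Thus there are $2^{n!}$ different profiles, and
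$|\theta|\ge n!$.
\end{proof}

\subsection{Uniform interpolants}

In the second example the forgotten proposition marks a winning strategy in a game
with $n$ parity conditions. We construct such a game in which the player needs
every one of $|\Lists_{n,k}|$ moves at a single position.

\begin{theorem}\label{thm:loweruniform}
For $n\ge2$ and $k\ge1$ there is a one-way formula $\phi_{n,k}$ of length $O(n+k)$
and alternation depth at most $2k+1$, containing a proposition $p$, with the
following property. Let $\theta\in\Ltwo$ be a $p$-free consequence of $\phi_{n,k}$
that implies all $p$-free one-way consequences of $\phi_{n,k}$. Then
$|\theta|\ge|\Lists_{n,k}|\ge(n!)^k$.
\end{theorem}

\begin{proof}
We use propositions $p$ and $h$, and also $e_i,f_i$ for $i\in[n]$ and $g_l$ for
$l\in[2k]$. Let
\begin{align*}
\xi={}&\nu z_{2k}.\,\mu z_{2k-1}\cdots\nu z_2.\,\mu z_1.\,\nu u.\\
&\qquad\Bigl(\bigvee_{l\in[2k]}(g_l\land\Box z_l)\ \lor
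 \bigvee_{i\in[n]}\bigl(f_i\land
 \nu x.(\ol p\lor(\ol{e_i}\land\Box x)\lor(e_i\land u))\bigr)\Bigr),\\
\phi_{n,k}={}&p\land\nu y.\Bigl(p\to\bigl(\Box y\land(h\to\Diamond p)\land
 (\ol h\to\Box p)\land((f_1\lor\dots\lor f_n)\to\xi)\bigr)\Bigr).
\end{align*}
Call a pointed model \emph{well-formed} if at every reachable point the set of true
propositions among the $e_i,f_i,g_l$ has the form $\varnothing$, $\{f_i\}$ or
$\{e_i,g_l\}$, and in the last case all successors satisfy $f_i$. In that case we
say that the point \emph{signals} $(i,l)$. An infinite path is \emph{good at $i$}
if the numbers $l$ in its signals $(i,l)$ form a finite or an even sequence. It is
\emph{good} if it is good at every $i$. A \emph{$p$-path} is a path of points
satisfying $p$.

Consider the game of $\xi$ at a reachable $f_i$-point of a well-formed model. Apart
from moves that lose at once, it proceeds as follows. Player $\forall$ traces a
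path, and $\exists$ wins if this path ends or leaves $p$. The variable $z_l$ is
unfolded after each signal $(i,l)$, and otherwise only the innermost variables $u$
and $x$ are unfolded. So $\xi$ holds at this point iff all infinite $p$-paths from
it are good at $i$. Consequently, a well-formed model satisfies $\phi_{n,k}$ at $s$
iff:
\begin{itemize}
\item[$(*)$] $s$ satisfies $p$; a point on a $p$-path from $s$ has some
$p$-successor if it satisfies $h$, and only $p$-successors otherwise; and all
infinite $p$-paths from $s$ are good.
\end{itemize}

For $X\subseteq\Lists_{n,k}$ we define a well-formed model $\bbF_X$. It has a
\emph{hub} $s$, which is the only point satisfying $h$. For each $\sigma\in X$ the
hub has a successor $t_\sigma$, at which all propositions are false. Whenever
$(i,l)$ precedes $(i',l')$ in $\sigma$, there is a path from $t_\sigma$ back to $s$
through four new points, with valuations
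\[
\{e_i,g_{2l-1}\},\qquad\{f_i\},\qquad\{e_{i'},g_{2l'}\},\qquad\{f_{i'}\}.
\]
We call this path a \emph{loop}, with \emph{first pair} $(i,l)$ and \emph{second
pair} $(i',l')$. The \emph{petal} of $\sigma$ consists of $t_\sigma$ and the new
points on its loops.

\claim{1} If $X=\Lists_{n,k}$, then $\bbF_X,s\sat\theta$.

\claimproof{1} Consider the following rule for leaving the hub. We keep a current
list $\sigma$, starting with any fixed list, and always go to $t_\sigma$. After a
loop with second pair $(i',l')$ we move $(i',1),\dots,(i',l')$ to the front of the
list. In the unravelling, let $p$ hold exactly at the walks that use only the
action $a$ and obey this rule.

Take an infinite $p$-path from the root, and let $B$ be the set of pairs that are
moved infinitely often. Eventually $B$ is an initial segment of the list and
contains the second pair of every loop taken. It then contains the first pair too.
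So if $(i,2l-1)$ is signalled infinitely often, then $(i,l)\in B$, and some
$(i,2l')$ with $l'\ge l$ is signalled infinitely often. Thus the path is good, and
$(*)$ holds. Hence the unravelling satisfies $\theta$ at its root. As $\theta$ is
$p$-free, $\bbF_X,s\sat\theta$.
\claimend

\claim{2} If $X\ne\Lists_{n,k}$, then $\bbF_X,s\not\sat\theta$.

\claimproof{2} Fix a list $\tau\notin X$ and suppose $\bbF_X,s\sat\theta$. Let
$\Sigma$ consist of all symbols except $p$ and $\ol p$. The interpolant of
Theorem~\ref{thm:uniform} is a $p$-free one-way consequence of $\phi_{n,k}$, so
$\theta$ implies it. By~\eqref{eq:sem} there is a pointed model $\bbS',s'$ of
$\phi_{n,k}$ with $\bbS',s'\preceq_\Sigma\bbF_X,s$. This model is well-formed, so it
satisfies $(*)$.

We build an infinite $p$-path from $s'$. At a point related to the hub, choose a
$p$-successor. By the forth condition it is related to some $t_\sigma$ with
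$\sigma\in X$. Since $\sigma\ne\tau$, some loop at $t_\sigma$ has a second pair that
precedes its first pair in $\tau$. We follow this loop by the back condition. By
$(*)$ all points on the way satisfy $p$, and we arrive at a point related to the
hub.

Let $(i,l)$ be the last pair in $\tau$ that is infinitely often the first pair of a
chosen loop. Every pair that is infinitely often a second pair precedes $(i,l)$ in
$\tau$. Since $\tau$ is a list, a recurring signal $(i,2l'-1)$ has $l'\le l$, and a
recurring signal $(i,2l')$ has $l'<l$. So the path is not good at $i$,
contradicting $(*)$.
\claimend

View $\theta$ as a parity formula with $|\theta|$ vertices. By Claim~1, $\exists$ has
a positional winning strategy at the hub of the model with all petals. Let $X$ be
the set of lists into whose petals this strategy moves from some position $(v,s)$.
Then $|X|\le|\theta|$. Different petals are connected only through the hub, in
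either direction. So the strategy never leaves the submodel $\bbF_X$, and it is
winning there as well. By Claim~2, $X=\Lists_{n,k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Items 1 and 2 are Theorems~\ref{thm:lyndon} and~\ref{thm:uniform}. For item 3 let
$n$ be large and $n'=\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is a
sufficiently small absolute constant. Theorem~\ref{thm:lowercraig} for $n'$ gives
the first lower bound. It also gives the second one for $d\le2$, because a uniform
interpolant of $\phi_{n'}$ that forgets $m$ is a Craig interpolant for
$\phi_{n'}\vDash\psi_{n'}$. For $3\le d\le n$, apply
Theorem~\ref{thm:loweruniform} to $n'$ and
$k=\min(\lfloor(d-1)/2\rfloor,n')$. Then $k=\Omega(d)$, and so
$(n'!)^k=2^{\Omega(dn\log n)}$.
\end{proof}

\section{Conclusions and Questions}

The two-way $\mu$-calculus has Lyndon and uniform interpolation, with each literal
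and each directed modality treated as a separate symbol. Measured by closure size,
their worst-case costs are $2^{\Theta(n\log n)}$ and $2^{\Theta(dn\log n)}$. Our
interpolants of one-way formulas are one-way, so for $d\ge3$ the second bound is
also tight for the ordinary $\mu$-calculus. We leave three questions.

\begin{enumerate}
\item Theorem~\ref{thm:lowercraig} uses converse modalities. Do Craig interpolants
in the one-way $\mu$-calculus also require size $2^{\Omega(n\log n)}$?
\item The length of a formula can be much larger than its closure. What are the
optimal bounds on the length of interpolants?
\item Can $\phi\vDash\theta$ and $\theta\vDash\psi$, for the interpolant $\theta$ of
Theorem~\ref{thm:lyndon}, be derived in the cyclic system of~\cite{KV} with only
$2^{O(n\log n)}$ different sequents?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{AELMV} B.~Afshari, S.~Enqvist, G.~E. Leigh, J.~Marti and Y.~Venema.
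Proof systems for two-way modal $\mu$-calculus.
\emph{J. Symb. Log.} 90(3):1211--1260, 2025.

\bibitem{BenAmram} A.~M. Ben-Amram.
Size-change termination, monotonicity constraints and ranking functions.
\emph{Log. Methods Comput. Sci.} 6(3), 2010.

\bibitem{BBV} M.~Benedikt, P.~Bourhis and M.~Vanden Boom.
Definability and interpolation within decidable fixpoint logics.
\emph{Log. Methods Comput. Sci.} 15(3), 2019.

\bibitem{BCV} M.~Benedikt, B.~ten Cate and M.~Vanden Boom.
Interpolation with decidable fixpoint logics. In \emph{LICS}, 2015.

\bibitem{BKS} U.~Boker, O.~Kupferman and A.~Steinitz.
Parityizing Rabin and Streett. In \emph{FSTTCS}, 2010.

\bibitem{CZ} Y.~Cai and T.~Zhang.
Tight upper bounds for Streett and parity complementation. arXiv:1102.2960, 2011.

\bibitem{CPPST} A.~Casares, M.~Pilipczuk, M.~Pilipczuk, U.~S. Souza and
K.~S. Thejaswini.
Simple and tight complexity lower bounds for solving Rabin games.
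In \emph{SOSA}, 2024.

\bibitem{CKW} B.~ten Cate, L.~B. Kuijer and F.~Wolter.
The size of interpolants in modal logics. In \emph{LICS}, 2026. arXiv:2511.04577.

\bibitem{CHP} K.~Chatterjee, T.~A. Henzinger and N.~Piterman.
Generalized parity games. In \emph{FoSSaCS}, 2007.

\bibitem{DH} G.~D'Agostino and M.~Hollenberg.
Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and
{\L}o\'s--Tarski. \emph{J. Symb. Log.} 65(1), 2000.

\bibitem{DJW} S.~Dziembowski, M.~Jurdzi\'nski and I.~Walukiewicz.
How much memory is needed to win infinite games? In \emph{LICS}, 1997.

\bibitem{French} T.~French.
\emph{Bisimulation quantifiers for modal logics}.
PhD thesis, University of Western Australia, 2006.

\bibitem{GO} V.~Geffert and A.~Okhotin.
Transforming two-way alternating finite automata to one-way nondeterministic
automata. In \emph{MFCS}, 2014.

\bibitem{JW} D.~Janin and I.~Walukiewicz.
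Automata for the modal $\mu$-calculus and related results. In \emph{MFCS}, 1995.

\bibitem{Klarlund} N.~Klarlund.
Progress measures, immediate determinacy, and a subset construction for tree
automata. \emph{Ann. Pure Appl. Logic} 69, 1994.

\bibitem{KV} J.~Kloibhofer and Y.~Venema.
Interpolation for the two-way modal $\mu$-calculus.
In \emph{LICS}, pages 155--168, 2025. arXiv:2505.12899.

\bibitem{Kozen} D.~Kozen.
Results on the propositional $\mu$-calculus.
\emph{Theor. Comput. Sci.} 27:333--354, 1983.

\bibitem{KMV} C.~Kupke, J.~Marti and Y.~Venema.
Size matters in the modal $\mu$-calculus. arXiv:2010.14430, 2020.

\bibitem{KMVdisj} C.~Kupke, J.~Marti and Y.~Venema.
On the size of disjunctive formulas in the $\mu$-calculus. arXiv:2109.08310, 2021.

\bibitem{Lyon} T.~S. Lyon.
Strong Lyndon interpolation for multi-modal logics with converses: a constructive
approach with tree sequents. arXiv:2611.16481, 2026.

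\bibitem{MV} J.~Marti and Y.~Venema.
Focus-style proof systems and interpolation for the alternation-free
$\mu$-calculus. arXiv preprint, 2021.

\bibitem{Marx} M.~Marx.
Interpolation in modal logic. In \emph{AMAST}, LNCS 1548, 1998.

\bibitem{Rabin} M.~O. Rabin.
Weakly definable relations and special automata.
In \emph{Mathematical Logic and Foundations of Set Theory}. North-Holland, 1970.

\bibitem{SA} L.~Santocanale and A.~Arnold.
Ambiguous classes in $\mu$-calculi hierarchies.
\emph{Theor. Comput. Sci.} 333, 2005.

\bibitem{SE} R.~S. Streett and E.~A. Emerson.
An automata theoretic decision procedure for the propositional mu-calculus.
\emph{Inf. Comput.} 81(3), 1989.

\bibitem{Vardi} M.~Y. Vardi.
Reasoning about the past with two-way automata. In \emph{ICALP}, 1998.

\bibitem{Zielonka} W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on
infinite trees. \emph{Theor. Comput. Sci.} 200, 1998.

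\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Games}\label{app:games}

Our games are played by two players on a directed graph, and a player who has to
move but cannot loses. A strategy is \emph{positional} if its choices depend only
on the current position. A \emph{parity condition} asks that the sequence of
priorities, taken from a finite set, be even. Its complement is again a parity
condition, after adding $1$ to all priorities. A finite disjunction of parity
conditions is a Rabin condition.

\begin{fact}[\cite{Klarlund,Zielonka}]\label{fact:games}
Suppose that the winning condition of one player is a finite disjunction of parity
conditions. Then the game is determined, and that player has a single positional
strategy that wins from every position from which he or she can win. In a parity
game this holds for both players.
\end{fact}

\subsection{Appearance records}\label{app:records}

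\begin{proof}[Proof of Lemma~\ref{lem:records}]
A letter $c$ \emph{requests} $(i,l)$ if $c(i)=2l-1$, and \emph{grants} $(i,l)$ if
$c(i)\ge2l$. All components of a word are even iff every pair that is requested
infinitely often is granted infinitely often.

A state consists of a list and a priority in $\{0,\dots,2nk\}$. The initial state
is arbitrary. On reading $c$, the automaton moves the granted pairs to the front of
the list, keeping their relative order. The result is a list, because a letter
that grants $(i,l+1)$ also grants $(i,l)$. The new priority is the maximum of $0$,
the numbers $2j$ such that the $j$-th pair of the old list is granted, and the
numbers $2j-1$ such that the $j$-th pair of the old list is requested.

Let $B$ be the set of pairs granted infinitely often, and let $m=|B|$. From some
time on, $B$ occupies the first $m$ places and no other pair is granted. If $m>0$,
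the pair in place $m$ stays there until it is granted, so the pair in that place
is granted infinitely often. If all pairs requested infinitely often lie in $B$,
the largest recurring priority is therefore $2m$. Otherwise some priority above
$2m$ recurs, and all recurring priorities above $2m$ are odd.
\end{proof}

\end{document}
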